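# A short proof of the characterization of the robust optimal portfolio for an insider

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Cheng gave necessary conditions for a saddle point in the logarithmic portfolio problem of an insider under model uncertainty. Under perturbation and integrability assumptions, the driving Brownian motion is a semimartingale in the insider's filtration, and the saddle point solves a drift equation and a Hamiltonian system. We prove this with classical Itô calculus, varying each control once. Each variation produces a martingale under the worst-case measure, and the Hamiltonian system restates these two martingale properties. The variational equations and the uniform integrability assumed for perturbations of the model are not needed. For a quadratic penalty, a drift affine in the portfolio, bounded deterministic coefficients and a Gaussian signal, we also solve the associated quadratic BSDE explicitly.

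## 1 Introduction

In the portfolio problem of Merton [11], an investor divides her wealth between a bond and a stock so as to maximize expected utility. Pikovsky and Karatzas [14] gave the investor advance knowledge of a random variable. For a general insider filtration, the noise $W$ of the stock need not remain a semimartingale. Biagini and Øksendal [1] therefore used forward integrals, and showed that the existence of an optimal portfolio forces the semimartingale property. Kohatsu-Higa and Sulem [10] treated a large insider, whose position affects the drift.

An investor who also doubts her model faces the game
$$
\sup_\pi\inf_\theta\ \mathbb E_{Q^\theta}\Big[\ln X^\pi_T+\int_0^Tg(\theta_s)\,ds\Big],
$$
where $X^\pi$ is her wealth, $Q^\theta$ is an alternative model and $g$ is a convex penalty. Games with inside information about one random variable were studied by Draouil and Øksendal [7]. Yu and Cheng [17] treated a general insider filtration. Their main result is the *total characterization* of an optimal pair [17, Theorem 5.5], which combines their Theorems 4.6, 4.7 and 5.4. This is the theorem proved here.

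The proof in [17] first develops forward integration through Malliavin calculus. It then varies $\pi$ to decompose $W$. Finally, it postulates two variational SDEs and varies both $\theta$ and $\pi$, pairing each variational SDE with an adjoint backward equation (BSDE). The companion paper of Yu, Cheng and Song [18] does without Malliavin calculus in the first stage, but still uses an anticipating Itô formula and the stochastic maximum principle. Our contributions are the following.

- We replace the maximum principle by two martingales, one for each control (Theorems 4.2 and 5.2). The adjoint processes turn out to be explicit, and the Hamiltonian system follows by substitution (Theorem 5.4). No Malliavin calculus, anticipating Itô formula or variational SDE occurs.
- We use fewer hypotheses. Assumption 5.2 of [17] and both uniform integrability conditions in its Assumption 5.1 are dropped. Remark 5.5 compares the hypotheses in detail.
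- For the quadratic penalty and an affine drift, the formulas and BSDEs of [17] for small and large insiders follow in a few lines. With a Gaussian signal and bounded deterministic coefficients, one calculation solves the BSDE for both kinds of insider (Theorem 7.2). In [17] a closed form is obtained for the small insider only, by white noise methods.

Several ideas are borrowed. The variation of $\pi$ is that of [1, 10], as in [17, 18]. Differentiating a Girsanov density is the device behind Bismut's integration by parts formula [2]. Expressing optimality through the conditional expected payoff belongs to the martingale approach to control [6]. Øksendal and Sulem [13] identified the adjoint process of a utility problem with the optimal dual density.

Section 2 recalls the forward integral and Section 3 sets up the game. Sections 4 and 5 prove the characterization. Sections 6 and 7 contain the applications, and Section 8 concludes. Numbers in citations of [17] refer to the arXiv version.

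## 2 The forward integral

Let $W$ be a Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $\mathbb F=(\mathcal F_t)$. Let $\mathbb H=(\mathcal H_t)_{t\le T}$ satisfy the usual conditions and $\mathcal F_t\subset\mathcal H_t$. Martingales refer to $\mathbb H$ and $\mathbb P$ unless stated otherwise. Identities between integrands hold $dt\otimes\mathbb P$-a.e. We use the standard results of Itô calculus [8, 15].

The forward integral of Russo and Vallois [16] is the limit in probability
$$
\int_0^tu_s\,d^-W_s=\lim_{h\downarrow0}\frac1h\int_0^tu_s\,(W_{(s+h)\wedge T}-W_s)\,ds .
$$
It is linear in $u$, and any random factor that does not depend on $s$ can be taken outside. The next fact is well known; compare [18, Proposition 2.3].

**Lemma 2.1.** *Let $W$ be a semimartingale in $\mathbb G\in\{\mathbb F,\mathbb H\}$, and let $u$ be $\mathbb G$-predictable and locally bounded. Suppose that $u$ is left-continuous, or that the finite variation part of $W$ is absolutely continuous. Then the forward integral of $u$ exists and equals the Itô integral.*

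*Proof.* By the stochastic Fubini theorem, the expression under the limit is the Itô integral of
$$
v\mapsto \frac1h\int_{(v-h)^+}^vu_s1_{[0,t]}(s)\,ds .
$$
These averages converge to $u_v1_{[0,t]}(v)$ for almost every $v$, and for every $v>0$ if $u$ is left-continuous. Since $\langle W\rangle_t=t$, dominated convergence applies to both parts of $W$. ∎

We also use the following standard fact. If a continuous process is a semimartingale in both $\mathbb F$ and $\mathbb H$, then a bounded $\mathbb F$-predictable integrand has the same integral in both filtrations. This is clear for simple integrands and extends by the monotone class theorem.

## 3 Model formulation

The interest rate $r_t$, the mean return $\mu(t,x)$ and the volatility $\sigma_t$ are measurable and $\mathbb F$-adapted. We assume that $\int_0^T|r_t|\,dt<\infty$, that $\mu(t,\cdot)$ is $C^1$, and that $\sigma$ lies between two positive constants. We take a predictable version of $\sigma$. The penalty $g:\mathbb R\to\mathbb R$ is convex and differentiable, hence $C^1$.

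As in [17, equation (13)], a portfolio $\pi$ and a constant $X_0>0$ generate the wealth
$$
\ln X^\pi_t=\ln X_0+\int_0^tk(s,\pi_s)\,ds+\int_0^t\sigma_s\pi_s\,d^-W_s, \tag{3.1}
$$
where
$$
k(t,x)=r_t+(\mu(t,x)-r_t)x-\tfrac12\sigma_t^2x^2 .
$$
We take (3.1) as the definition, and recover the wealth SDE in (4.3).

**Definition 3.1.** Let $\mathcal A_1$ be any set of $\mathbb H$-adapted càglàd processes $\pi$ for which (3.1) is defined and $\ln X_T^\pi\in L^2(\mathbb P)$. Let $\mathcal A_2$ be any set of $\mathbb H$-adapted càglàd processes $\theta$ such that:

1. $\int\theta\,d^-W$ is a continuous semimartingale;
2. the stochastic exponential $\varepsilon^\theta$ of its local martingale part is a martingale;
3. $\mathbb E\big[(\varepsilon_T^\theta)^2+\int_0^Tg(\theta_s)^2ds\big]<\infty$.

The classes $\mathcal A_1'$ and $\mathcal A_2'$ of [17] are of this kind. Put $dQ^\theta=\varepsilon_T^\theta\,d\mathbb P$ and
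$$
J(\pi,\theta)=\mathbb E_{Q^\theta}\Big[\ln X_T^\pi+\int_0^Tg(\theta_s)\,ds\Big].
$$

**Problem 3.2.** Find $(\pi,\theta)\in\mathcal A_1\times\mathcal A_2$ such that
$$
J(\pi',\theta)\le J(\pi,\theta)\le J(\pi,\theta')\qquad\text{for all }(\pi',\theta')\in\mathcal A_1\times\mathcal A_2 .
$$

Such a pair is called *optimal*. This is the meaning of optimality used in the proofs of [17]. From now on we fix an optimal pair $(\pi,\theta)$ and write
$$
X=X^\pi,\qquad\varepsilon=\varepsilon^\theta,\qquad Q=Q^\theta,\qquad G=\ln X_T+\int_0^Tg(\theta_s)\,ds,\qquad V=\mathbb E_QG .
$$

**Definition 3.3.** A *test family* consists of sets $\mathcal C_s\ni1$ of bounded $\mathcal H_s$-measurable variables, $0\le s<T$, which determine conditional expectations. That is, if $\Phi\in L^1$ and $\mathbb E[\xi\Phi]=0$ for all $\xi\in\mathcal C_s$, then $\mathbb E[\Phi\mid\mathcal H_s]=0$. The *steps* of the family are the processes $\xi1_{(s,t]}$ with $s<t\le T$ and $\xi\in\mathcal C_s$.

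The indicators of the sets in $\mathcal H_s$ are an example. Let $N$ be adapted and $Q$-integrable. Taking $\Phi=\varepsilon_T(N_t-N_s)$ gives
$$
\mathbb E_Q[\xi(N_t-N_s)]=0\ \text{ for every step }\xi1_{(s,t]}\quad\Longrightarrow\quad N\text{ is a }Q\text{-martingale}. \tag{3.2}
$$

## 4 A half characterization: varying the portfolio

**Assumption 4.1.** There is a test family such that each of its steps $\alpha$ admits a $\delta>0$ with the following properties on $|y|\le\delta$.

1. The portfolio $\pi+y\alpha$ belongs to $\mathcal A_1$.
2. The integral $\int_0^Tk(s,\pi_s+y\alpha_s)\,ds$ can be differentiated in $y$ under the integral sign.
3. The variables $\varepsilon_T\,\partial_y\ln X_T^{\pi+y\alpha}$ are uniformly integrable.

Put
$$
a_t=\partial_xk(t,\pi_t),\qquad M_t=\int_0^t\sigma_s\,dW_s,\qquad m_t=M_t+\int_0^ta_s\,ds .
$$

**Theorem 4.2.** *Under Assumption 4.1, $m$ is a $Q$-martingale. Moreover,*
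$$
W_t=W^{\mathcal H}_t+\int_0^t\phi_s\,ds, \tag{4.1}
$$
*where $W^{\mathcal H}$ is an $\mathbb H$-Brownian motion, $\phi$ is adapted with $\int_0^T|\phi_s|\,ds<\infty$, and*
$$
\mu(t,\pi_t)-r_t+\partial_x\mu(t,\pi_t)\pi_t-\sigma_t^2\pi_t+\sigma_t\phi_t+\sigma_t\theta_t=0 . \tag{4.2}
$$

*Proof.* Let $\alpha=\xi1_{(s,t]}$ be a step. Lemma 2.1, applied in $\mathbb F$, gives $\int_0^T\sigma\alpha\,d^-W=\xi(M_t-M_s)$. Hence
$$
\partial_y\ln X_T^{\pi+y\alpha}\big|_{y=0}=\xi(m_t-m_s).
$$
The case $\xi=1$, $s=0$ shows that $m_t\in L^1(Q)$. The difference quotients of $y\mapsto\varepsilon_T\ln X_T^{\pi+y\alpha}$ are averages of its derivatives, so they are uniformly integrable. We may therefore differentiate $J(\pi+y\alpha,\theta)$ at its maximum $y=0$. This gives $\mathbb E_Q[\xi(m_t-m_s)]=0$, and $m$ is a $Q$-martingale by (3.2).

Since $Q\sim\mathbb P$, the process $M$ is an $\mathbb H$-semimartingale, and so is $W=\int\sigma^{-1}dM$. By Lévy's theorem, $W=W^{\mathcal H}+A$ with $W^{\mathcal H}$ a Brownian motion and $A$ continuous of finite variation. Lemma 2.1 gives $d\varepsilon=\varepsilon\theta\,dW^{\mathcal H}$. By Girsanov's theorem,
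$$
B_t:=W_t^{\mathcal H}-\int_0^t\theta_s\,ds
$$
is a $Q$-Brownian motion. The continuous $Q$-local martingale
$$
m-\int\sigma\,dB=\int\sigma\,dA+\int(a+\sigma\theta)\,dt
$$
has finite variation, so it vanishes. Thus $dA=\phi\,dt$ with $a+\sigma\phi+\sigma\theta=0$, which is (4.2). ∎

By (4.1) and Lemma 2.1, the forward integrals in the model are Itô integrals. The classical Itô formula now gives the wealth equation
$$
dX=X\big[r+(\mu(t,\pi)-r)\pi+\sigma\pi\phi\big]dt+X\sigma\pi\,dW^{\mathcal H}. \tag{4.3}
$$
Likewise, $\varepsilon^{\theta'}$ is the stochastic exponential of $\int\theta'\,dW^{\mathcal H}$ for every $\theta'\in\mathcal A_2$.

## 5 The total characterization: varying the model

**Assumption 5.1.** There is a test family, possibly a different one, such that each of its steps $\beta$ satisfies $\theta+y\beta\in\mathcal A_2$ for all small $|y|$.

Let $Z_t=\mathbb E_Q[G\mid\mathcal H_t]$, in its càdlàg version. The next theorem needs no adjoint equation and no martingale representation.

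**Theorem 5.2.** *Under Assumptions 4.1 and 5.1, the process $BZ+\int g'(\theta)\,dt$ is a $Q$-martingale. Consequently,*
$$
[B,Z]_t=-\int_0^tg'(\theta_s)\,ds . \tag{5.1}
$$

*Proof.* Let $\beta=\xi1_{(s,t]}$ be a step, with $\theta+y\beta\in\mathcal A_2$ for $|y|\le\delta$. Put $b=\xi(B_t-B_s)$. Then $J(\pi,\theta+y\beta)=\mathbb E[e(y)G(y)]$, where
$$
e(y)=\varepsilon_T\exp\big(yb-\tfrac12y^2\xi^2(t-s)\big),\qquad G(y)=\ln X_T+\int_0^Tg(\theta_u+y\beta_u)\,du .
$$

Both factors are differentiable at $0$ in $L^2(\mathbb P)$, by dominated convergence. Indeed, for $|y|\le\delta/2$,
$$
|e'(y)|\le C\varepsilon_T\exp(\delta|b|)\le C'\big(e(\delta)+e(-\delta)\big)\in L^2 .
$$
Also, $G(\cdot)$ is convex, so its difference quotients at $0$ lie between those for $y=-\delta$ and $y=\delta$, which belong to $L^2$.

Differentiating the product at the minimum $y=0$ gives
$$
\mathbb E_Q\Big[\xi\Big((B_t-B_s)G+\int_s^tg'(\theta_u)\,du\Big)\Big]=0 .
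$$
The case $\xi=1$, $s=0$ of the $L^2$ bounds shows that $B_tG$ and $\int_0^tg'(\theta_u)\,du$ are $Q$-integrable. By conditioning, we may replace $(B_t-B_s)G$ with $B_tZ_t-B_sZ_s$. Now (3.2) gives the first claim.

Since $BZ-[B,Z]$ is a $Q$-local martingale, so is $[B,Z]+\int g'(\theta)\,dt$. This process is continuous and of finite variation, hence zero. ∎

It remains to put (4.2) and (5.1) into Hamiltonian form. The Hamiltonian of [17] is
$$
H=g(\theta)\varepsilon+\big[r+(\mu(t,\pi)-r)\pi+\sigma\pi\phi\big]xp_1+\sigma\pi xq_1+\varepsilon\theta q_2 .
$$
Its derivatives are evaluated along the optimal pair, with $x=X$. An *adjoint pair* consists of continuous semimartingales $p_1,p_2$ and adapted processes $q_1,q_2$, with $\int_0^Tq_i^2\,dt<\infty$, such that
$$
\begin{aligned}
dp_1&=-\partial_xH\,dt+q_1\,dW^{\mathcal H},&p_1(T)&=\varepsilon_T/X_T,\\
dp_2&=-\partial_\varepsilon H\,dt+q_2\,dW^{\mathcal H},&p_2(T)&=\ln X_T .
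\end{aligned}
$$

The integrability conditions of [17, Theorem 5.4] involve the derivatives $\tilde\psi=\partial_yX^{\pi+y\alpha}|_{y=0}$ and $\psi=\partial_y\varepsilon^{\theta+y\beta}|_{y=0}$. We need them only for $\alpha=\beta=1_{(0,t]}$, and only on $[t,T]$. On that interval $\tilde\psi=m_tX$ and $\psi=B_t\varepsilon$. Thus the expectation of
$$
\int_t^T\big(\tilde\psi^2\,d\langle p_1\rangle+p_1^2\,d\langle\tilde\psi\rangle+\psi^2\,d\langle p_2\rangle+p_2^2\,d\langle\psi\rangle\big)
$$
is finite, as required there, exactly when
$$
\mathbb E\Big[m_t^2\int_t^TX^2(q_1^2+\sigma^2\pi^2p_1^2)\,du+B_t^2\int_t^T\varepsilon^2(q_2^2+\theta^2p_2^2)\,du\Big]<\infty . \tag{5.2}
$$
The only role of (5.2) is to exclude strict local martingales, through the following lemma.

**Lemma 5.3.** *Let $N$ be a continuous local martingale with $N_T\in L^1$. Let $K$ be continuous and adapted, with paths that almost surely vanish identically on no interval. If $\mathbb E[K_t^2(\langle N\rangle_T-\langle N\rangle_t)]<\infty$ for all $t\in(0,T)$, then $N$ is a martingale.*

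*Proof.* The local martingale $K_t(N_u-N_t)$, $u\in[t,T]$, has an integrable bracket, so it is a martingale. Hence $K_t(\mathbb E[N_T\mid\mathcal H_t]-N_t)=0$. By right-continuity this holds for all $t\in(0,T)$ simultaneously. The second factor therefore vanishes on the dense set $\{t:K_t\ne0\}$, and by right-continuity it vanishes everywhere. ∎

**Theorem 5.4 (total characterization).** *Let $(\pi,\theta)$ be optimal and let Assumptions 4.1 and 5.1 hold. Then (4.1) and (4.2) hold. For every adjoint pair that satisfies (5.2) for all $t\in(0,T)$, we have*
$$
\partial_\pi H=0,\qquad\partial_\theta H=0 .
$$
*Moreover, $p_1=\varepsilon/X$ and $p_2=Z-\int g(\theta)\,dt$.*

*Proof.* The first assertion is Theorem 4.2. Put $N^1=Xp_1$ and $N^2=\varepsilon p_2+\int\varepsilon g(\theta)\,dt$. The product rule gives
$$
dN^1=X(q_1+\sigma\pi p_1)\,dW^{\mathcal H},\qquad dN^2=\varepsilon(q_2+\theta p_2)\,dW^{\mathcal H}.
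$$
The terminal values $\varepsilon_T$ and $\varepsilon_T\ln X_T+\int_0^T\varepsilon g(\theta)\,dt$ are integrable by Definition 3.1. The processes $m$ and $B$ have strictly increasing brackets, so they vanish on no interval. By (5.2), Lemma 5.3 applies to $(N^1,m)$ and to $(N^2,B)$. Hence $N^1$ and $N^2$ are martingales. This gives $Xp_1=\varepsilon$ and, by the Bayes rule, $p_2+\int g(\theta)\,dt=Z$.

The first identity implies $X(q_1+\sigma\pi p_1)=\varepsilon\theta$. The second implies $[B,Z]=\int q_2\,dt$. By (4.2) and (5.1),
$$
\partial_\pi H=\varepsilon(a+\sigma\phi+\sigma\theta)=0,\qquad\partial_\theta H=\varepsilon\big(g'(\theta)+q_2\big)=0 .\qquad∎
$$

**Remark 5.5.** Theorem 5.4 contains [17, Theorem 5.5]. The hypotheses compare as follows.

- Assumption 4.1 is the restriction to steps of [17, Assumptions 4.1 and 4.2]. The test variables there are the bounded Malliavin-smooth ones. The last step in the proof of [17, Theorem 4.3] tacitly assumes that they determine conditional expectations. Definition 3.3 makes this explicit.
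- Assumption 5.1 follows from [17, Assumption 5.3] and the first sentence of [17, Assumption 5.1], with indicators as test variables. The rest of the latter assumption is not used, and neither is [17, Assumption 5.2].
- Condition (5.2) is part of the integrability assumed in [17, Theorem 5.4].

Read literally, [17, Assumption 5.3] conflicts with the Malliavin differentiability required in [17, Definition 3.2], because a Malliavin differentiable indicator is almost surely constant [12, Proposition 1.2.6]. Definition 3.1 imposes no such smoothness, so the conflict does not arise here.

## 6 The small insider case

In this section and the next, let
$$
g(x)=\tfrac12x^2,\qquad\mu(t,x)=\mu_0(t)+\varrho_tx,\qquad0\le\varrho_t\le\tfrac12\sigma_t^2 .
$$
Statements about the optimal pair assume the hypotheses of Theorem 5.4, including the existence of an adjoint pair satisfying (5.2). Following [17], put
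$$
\iota=\frac{\mu_0-r}{\sigma},\qquad\tilde\sigma=\sigma-\frac{2\varrho}{\sigma},\qquad\tilde\phi=\iota+\phi .
$$

Since $q_2=-\theta$, the second adjoint equation reads $dp_2=-d\ln\varepsilon$. Together with (4.2), this gives
$$
\theta=\tilde\sigma\pi-\tilde\phi,\qquad c:=\ln(\varepsilon_TX_T)\ \text{ is }\mathcal H_0\text{-measurable}. \tag{6.1}
$$
In fact $c=p_2(0)=Z_0$. As $Q=\mathbb P$ on $\mathcal H_0$, the value is $V=\mathbb Ec$. The second relation in (6.1) is the familiar form of the worst-case density under an entropy penalty; see [3].

The insider is *small* if $\varrho=0$. The next theorem gives the formulas of [17, Theorem 6.4] without the two additional integrability assumptions made there. By (6.1), $\int_0^T\tilde\phi^2dt<\infty$, so we can define
$$
\Pi_t=\exp\Big(-\int_0^t\tilde\phi\,dW^{\mathcal H}-\int_0^t\big(r+\tfrac12\tilde\phi^2\big)ds\Big).
$$

**Theorem 6.1.** *Under the assumptions of this section, if $\varrho=0$, then*
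$$
\varepsilon_t=\frac{\mathbb E[\sqrt{\Pi_T}\mid\mathcal H_t]}{\mathbb E[\sqrt{\Pi_T}\mid\mathcal H_0]},\qquad X_t=\frac{X_0\varepsilon_t}{\Pi_t},\qquad V=\ln X_0-2\,\mathbb E\ln\mathbb E\big[\sqrt{\Pi_T}\mid\mathcal H_0\big].
$$

*Proof.* By (4.3) and (6.1),
$$
d(\Pi X)=\Pi X(\sigma\pi-\tilde\phi)\,dW^{\mathcal H}=\Pi X\theta\,dW^{\mathcal H}.
$$
Hence $\Pi X=X_0\varepsilon$, and so $X_0\varepsilon_T^2=e^c\,\Pi_T$. Take square roots and use $\mathbb E[\varepsilon_T\mid\mathcal H_0]=1$. This gives $e^c=X_0\,\mathbb E[\sqrt{\Pi_T}\mid\mathcal H_0]^{-2}$, and the three formulas follow. ∎

Equation (4.3) with this terminal value $X_T$ is the linear BSDE of [17].

## 7 The large insider case

Given (4.1), call a pair of progressive processes $(\pi,\theta)$ with $\int_0^T(\pi^2+\theta^2)\,dt<\infty$ *stationary* if $\varepsilon$ is a martingale and (6.1) holds. Here $X$ is defined by (4.3) and $\varepsilon$ is the stochastic exponential of $\int\theta\,dW^{\mathcal H}$. The optimal pair is stationary. Put
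$$
\kappa=\frac{\sigma}{\sigma+\tilde\sigma}\in[\tfrac12,1],\qquad L=\ln(\varepsilon X),\qquad z=\sigma\pi+\theta .
$$
The first relation in (6.1) is equivalent to
$$
\sigma\pi=\kappa(z+\tilde\phi),\qquad\theta=z-\kappa(z+\tilde\phi). \tag{7.1}
$$
By Itô's formula, the drift of $L$ is $r+\sigma\pi\tilde\phi-\frac12\sigma\tilde\sigma\pi^2-\frac12\theta^2$. Substituting (7.1) gives
$$
dL=\Big[r-\frac{z^2}2+\frac\kappa2(z+\tilde\phi)^2\Big]dt+z\,dW^{\mathcal H},\qquad L_0=\ln X_0 . \tag{7.2}
$$
With the requirement that $L_T$ be $\mathcal H_0$-measurable, this is the quadratic BSDE of [17, Theorem 7.2].

**Lemma 7.1.** *If $\kappa\le1-\eta$ for a constant $\eta>0$, there is at most one stationary pair.*

*Proof.* Take two stationary pairs and mark the second with hats. Put $D=L-\hat L$, $\Delta=z-\hat z$ and $B=W^{\mathcal H}-\int\theta\,dt$. By (7.1) and (7.2),
$$
dD=\Delta\Big(dW^{\mathcal H}-\frac{\theta+\hat\theta}2\,dt\Big)=\Delta\,dB+\frac{1-\kappa}2\Delta^2\,dt .
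$$
Thus $e^{-\eta D}$ is a positive local supermartingale under $Q^\theta$, hence a supermartingale, and it starts at $1$. Since $D_T$ is $\mathcal H_0$-measurable, $D_T\ge0$. Exchanging the pairs gives $D_T=0$.

A supermartingale that starts and ends at $1$ is constant. So $D=0$ and $\Delta=0$, and the pairs coincide by (7.1). ∎

### 7.1 A Gaussian signal

Let $r,\mu_0,\sigma,\varrho$ be bounded and deterministic. Fix $T_0>T$ and a deterministic $f\in L^2[0,T_0]$. Put
$$
R_t=\int_t^{T_0}f\,dW,\qquad v_t=\int_t^{T_0}f^2ds,\qquad\mathcal H_t=\bigcap_{s>t}\big(\mathcal F_s\vee\sigma(R_0)\big),
$$
and assume $v_T>0$.

Then (4.1) holds with $\phi=fR/v$. This is classical [4] and can be checked directly. For $s\le t\le T$, Gaussian regression shows that, given $\mathcal F_s\vee\sigma(R_0)$, the variables $W_t-W_s$ and $R_t/v_t$ have means $(R_s/v_s)\int_s^tf\,du$ and $R_s/v_s$. Hence $W-\int\phi\,dt$ is a martingale for these $\sigma$-fields. By $L^1$-continuity it is an $\mathbb H$-martingale, and Lévy's theorem applies.

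We look for $L$ quadratic in $R$, as is usual in portfolio problems with a Gaussian drift [5, 9]. Define
$$
U_t=R_t+\int_t^T\kappa f\iota\,ds,\qquad w_t=v_T+\int_t^T(1-\kappa)f^2ds,\qquad\zeta=\frac{fU}{w}.
$$

**Theorem 7.2.** *In the setting of this subsection, the pair*
$$
\hat\pi=\frac{\iota+\zeta}{\sigma+\tilde\sigma},\qquad\hat\theta=(1-\kappa)\zeta-\kappa\iota-\phi
$$
*is stationary, and so yields a solution of the quadratic BSDE. If $\sup_t\kappa_t<1$, every optimal pair satisfying the hypotheses of Section 6 equals $(\hat\pi,\hat\theta)$, and then*
$$
V=\ln X_0+\int_0^T\Big[r+\frac{\kappa\iota^2}2+\frac{f^2}2\Big(\frac1w-\frac1v\Big)\Big]dt+\frac{v_0+\big(\int_0^T\kappa f\iota\,dt\big)^2}{2w_0}-\frac12 .
$$

*Proof.* The pair satisfies (7.1) with $z=\zeta-\phi$. Since $dW^{\mathcal H}=dW-\phi\,dt$, equation (7.2) becomes
$$
d\hat L=(\zeta-\phi)\,dW+\Big[r+\frac{\phi^2-\zeta^2}2+\frac\kappa2(\zeta+\iota)^2\Big]dt .
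$$
As $dR=-f\,dW$, Itô's formula gives
$$
d\frac{R^2}{2v}=-\phi\,dW+\Big[\frac{\phi^2}2+\frac{f^2}{2v}\Big]dt,\qquad
d\frac{U^2}{2w}=-\zeta\,dW+\Big[\frac{1-\kappa}2\zeta^2-\kappa\iota\zeta+\frac{f^2}{2w}\Big]dt .
$$
With $\Gamma=R^2/(2v)-U^2/(2w)$, we obtain
$$
d\hat L=d\Gamma+\Big[r+\frac{\kappa\iota^2}2+\frac{f^2}2\Big(\frac1w-\frac1v\Big)\Big]dt . \tag{7.3}
$$
Now $\Gamma_T=0$, the variable $\Gamma_0$ is a function of $R_0$, and the last term is deterministic. So $\hat L_T$ is $\mathcal H_0$-measurable.

Next, let $R^*=\sup_{t\le T}|R_t|$. Then $\hat\theta^2\le C(1+f^2)(1+(R^*)^2)$. Also $\mathbb Ee^{\lambda(R^*)^2}<\infty$ for some $\lambda>0$, because $\int f\,dW$ is a deterministic time change of Brownian motion. Hence $\mathbb E\exp(\frac12\int_I\hat\theta^2dt)<\infty$ for each interval $I$ of a sufficiently fine partition of $[0,T]$. By the piecewise Novikov criterion [8, Corollary 3.5.14], this makes $\varepsilon^{\hat\theta}$ a martingale. The pair is therefore stationary.

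If $\sup_t\kappa_t<1$, Lemma 7.1 identifies it with the optimal pair. Integrating (7.3) and using $V=\mathbb E\hat L_T$ gives the value. ∎

For a small insider, $\kappa=\frac12$ and $w_t=(v_t+v_T)/2$, so the condition on $\kappa$ is automatic. We get
$$
\pi_t=\frac{\iota_t}{2\sigma_t}+\frac{f_t\big(R_t+\frac12\int_t^Tf\iota\,ds\big)}{\sigma_t(v_t+v_T)},\qquad\theta_t=\sigma_t\pi_t-\iota_t-\frac{f_tR_t}{v_t},
$$
which is [17, Theorem 6.10]. The value is
$$
V=\ln X_0+\int_0^T\Big(r+\frac{\iota^2}4\Big)dt+\ln\frac{v_0+v_T}{2\sqrt{v_0v_T}}+\frac{v_0-v_T}{2(v_0+v_T)}+\frac{\big(\int_0^Tf\iota\,dt\big)^2}{4(v_0+v_T)} .
$$
For $f=1$ this is the value in [17, Corollary 6.11].

## 8 Conclusion

Under Assumptions 4.1 and 5.1, optimality makes $m$ and $BZ+\int g'(\theta)\,dt$ martingales under the worst-case measure. The semimartingale decomposition and the drift equation follow from the first. For adjoint pairs satisfying (5.2), the two martingales give the two Hamiltonian equations.

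As in [17], these are necessary conditions. We do not prove that an optimal pair exists, or that the pair of Theorem 7.2 lies in a prescribed admissible class. The anticipating Itô formula [17, Theorem 2.14] is neither used nor reproved.
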